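# Convergence Exponents of Online Algorithms with Pairwise Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ying's analysis of regularized online learning in reproducing kernel Hilbert spaces needs the samples to be only pairwise independent. We study how far its rates can be improved under this hypothesis. Our rates are worst-case over bounded kernels and distributions, and are sharp up to logarithmic factors.

For convex Lipschitz losses and step sizes $1/(\lambda t)$, the regularized sample error has order $\lambda^{-1}T^{-2/5}$. The offline algorithm attains $\lambda^{-1}T^{-1/2}$ on the same samples. For least squares with bounded outputs, regularity $0<\beta\le 1/2$ and optimally tuned constant or polynomially decaying steps, the mean $L^2$ error of the last $T/2$ iterates has order $T^{-2\beta/(2\beta+3)}$. The same lower bound holds for the last iterate. For $\beta<1/2$ this is polynomially slower than the rate for independent samples.

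**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, pairwise independence, lower bound

**AMS Subject Classification Numbers:** 68T05, 62J02, 62L20.

## 1 Introduction

This paper concerns the amount of independence that online learning requires. We first fix the setting. Let $X$ be a compact metric space, $Y\subset\mathbb R$ a bounded set, and $\rho$ a probability measure on $Z=X\times Y$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. A loss $V:Y\times\mathbb R\to\mathbb R_+$ is measurable and convex in its second variable, with $V(\cdot,0)$ bounded. For $\lambda>0$ put

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\}.$$

A *sample* will always mean a sequence $z_t=(x_t,y_t)$, $1\le t\le T$, of **pairwise independent** random variables with law $\rho$. We assume $T\ge2$.

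The *offline algorithm* replaces $\rho$ in the definition of $f_\lambda$ by the empirical measure. We denote its output by $f_{\mathbf z,\lambda}$. The *online algorithm* is

$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(V'(y_t,f_t(x_t))K_{x_t}+\lambda f_t\big),\tag{1.1}$$

where $V'$ is the derivative in the second variable, or a fixed measurable choice of subgradient.

Ying [13] bounded the expectation of the *regularized sample error*

$$\|f_{T+1}-f_\lambda\|_K\tag{1.2}$$

for losses with a locally Lipschitz derivative, and deduced a learning rate for least squares. His argument rests on a pathwise summation by parts. Independence enters only in Lemmas 5 and 6 of [13], where it makes the gradients at $f_\lambda$ orthogonal. His proofs therefore apply to pairwise independent samples.

Faster rates are known for independent samples. Their proofs use the independence of $z_t$ and $f_t$, which pairwise independence does not provide. We show that these faster rates can fail, and we find the exponents that replace them.

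## 2 The error recursion and main results

We consider step sizes $\eta_t=\eta_1t^{-\theta}$ with $0\le\theta\le1$, in two situations.

**Definition 1.** *In the Lipschitz case, $V(y,\cdot)$ is $1$-Lipschitz for every $y$, and $\lambda\eta_1\le1$. In the least square case, $V(y,s)=(y-s)^2/2$, $Y\subseteq[-1,1]$, and $(1+\lambda)\eta_1\le1$.*

The last inequality is the step size restriction of [13].

By the general representer theorem [11, Theorem 5.8], there is a measurable subgradient $V^*(z)$ of $V(y,\cdot)$ at $f_\lambda(x)$ such that

$$\xi(z):=V^*(z)K_x+\lambda f_\lambda$$

has mean zero. In both cases $\mathbb E\|\xi\|_K^2\le\mathbb E(V^*)^2\le1$. For least squares this follows from $\mathcal E(f_\lambda)\le\mathcal E(0)$.

Put $\psi(z,a)=V'(y,f_\lambda(x)+a)-V^*(z)$. Then $\mathcal R_t=f_t-f_\lambda$ satisfies

$$\mathcal R_{t+1}=(1-\lambda\eta_t)\mathcal R_t-\eta_t\big(\psi(z_t,\mathcal R_t(x_t))K_{x_t}+\xi(z_t)\big).\tag{2.1}$$

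The function $\psi(z,\cdot)$ is nondecreasing, and $a\psi(z,a)\ge0$. We have $|\psi|\le2$ in the Lipschitz case and $\psi(z,a)=a$ in the least square case.

The offline algorithm provides a benchmark. Strong convexity gives $\lambda\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\|T^{-1}\sum_t\xi(z_t)\|_K$, so every pairwise independent sample satisfies

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\lambda^{-1}T^{-1/2}.\tag{2.2}$$

We express our bounds through the last step size and the memory length of the algorithm:

$$\eta:=\eta_T,\qquad n:=\big\lfloor\min\{T/2,\ 1/(\lambda\eta)\}\big\rfloor.\tag{2.3}$$

The letters $c,C$ denote positive absolute constants. An *example* consists of finite sets $X,Y$, a kernel, a measure $\rho$ and a sample. It may depend on $T$, $\lambda$ and the step sizes.

For $\epsilon>0$, let $V_\epsilon$ be the Huber loss defined by $V_\epsilon(y,y)=0$ and $V_\epsilon'(y,s)=\max\{-1,\min\{1,(s-y)/\epsilon\}\}$. Let $V_0(y,s)=|y-s|$.

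**Theorem 1.** *Consider the Lipschitz case.*

*(a) If the steps are constant, or if $\eta_t=1/(\lambda t)$, then*

$$\mathbb E\|\mathcal R_{T+1}\|_K\le(1-\lambda\eta_1)^T\|f_\lambda\|_K+C\eta\, n^{3/5}(1+\ln n)^{4/5}.$$

*(b) For every $\theta\in[0,1]$ and $0\le\epsilon\le2\eta$, there is an example with loss $V_\epsilon$ and $Y\subseteq\{0,\pm4/\lambda\}$ such that*

$$\mathbb E\|\mathcal R_{T+1}\|_K\ge c\,\eta\, n^{3/5}.$$

For $\eta_t=1/(\lambda t)$ the first term in (a) vanishes. The worst-case order of (1.2) is then $\lambda^{-1}T^{-2/5}$, up to the logarithm, in contrast with (2.2). For constant steps with $\lambda\eta\le1/2$, the loss $V_{2\eta}$ is admissible in the sense of [13] and satisfies the restriction $\eta(\sup V''+\lambda)\le1$ imposed there.

A similar effect occurs for least squares when $\eta^2n$ is large.

**Theorem 2.** *Consider the least square case.*

*(a) If the steps are constant, then*

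$$\mathbb E\|\mathcal R_{T+1}\|_K\le(1-\lambda\eta)^T\|f_\lambda\|_K+C\big[(\eta^2n)^{1/2}+(\eta^2n)^{2/3}\big](1+\ln n)^{4/3}.$$

*(b) For every $\theta\in[0,1]$, if $\eta^3n\le1$, there is an example such that*

$$\mathbb E\|\mathcal R_{T+1}\|_K\ge c\big[(\eta^2n)^{1/2}+(\eta^2n)^{2/3}\big].$$

Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$ and let $f_\rho(x)=\int y\,d\rho(y|x)$. Define

$$\mathrm{Err}_T(f):=\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}\mathbb E\|f_t-f\|_\rho .$$

**Theorem 3.** *Consider the least square case.*

*(a) If the steps are constant, then*

$$\mathrm{Err}_T(f_\lambda)\le e^{-\lambda\eta T/4}\|f_\lambda\|_K+C\big[\eta^{1/2}+(\eta^3T)^{1/2}\big](1+\ln T)^3.$$

*(b) For every $\theta\in[0,1]$, if $\eta^2n\ge60^3$, there is an example with $f_\rho=f_\lambda=0$ in which both $\mathrm{Err}_T(0)$ and $\mathbb E\|f_{T+1}\|_\rho$ are at least $c\min\{1,(\eta^3n)^{1/2}\}$.*

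The upper bounds are proved in Section 3 and the lower bounds in Section 4.

We now pass to learning rates. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. We say that $\rho$ has *regularity* $\beta$ if $f_\rho=L_K^\beta g$ with $\|g\|_\rho\le1$. Corollary 1 of [13] gives every exponent below $\beta/(2\beta+4)$. For independent samples, online algorithms reach the exponent $\beta/(2\beta+1)$ [12, 14].

**Corollary 1.** *Consider the least square case, and let $0<\beta\le1$.*

*(a) For large $T$, one can choose $\lambda$ and a constant step size, depending only on $T$ and $\beta$, such that regularity $\beta$ implies*

$$\mathrm{Err}_T(f_\rho)\le C(\ln T)^3\,T^{-\min\{\frac{\beta}{2\beta+1},\ \frac{2\beta}{2\beta+3}\}}.$$

*(b) If $\beta\le1/2$, then for every choice of $\lambda,\eta_1,\theta$ there is an example of regularity $\beta$ such that*

$$\min\big\{\mathrm{Err}_T(f_\rho),\ \mathbb E\|f_{T+1}-f_\rho\|_\rho\big\}\ge c(\ln T)^{-\beta}\,T^{-\frac{2\beta}{2\beta+3}}.$$

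*Proof.* For (a), we use $\|f_\lambda-f_\rho\|_\rho\le\lambda^\beta$ (see [10]) and $\|f_\lambda\|_K\le\lambda^{-1/2}$. With $\lambda=4\ln T/(\eta T)$, Theorem 3(a) gives

$$\mathrm{Err}_T(f_\rho)\le C(\ln T)^3\big[(\eta T)^{-\beta}+\eta^{1/2}+(\eta^3T)^{1/2}\big].$$

Choose $\eta=T^{-a}$ with $a=\max\{\frac{2\beta}{2\beta+1},\frac{2\beta+1}{2\beta+3}\}$. For large $T$ we have $(1+\lambda)\eta\le1$, and (a) follows.

For (b), suppose first that $\eta n\ge500\,T^{2/(2\beta+3)}$. Then

$$\eta^2n\ge(\eta n)^2/T\ge60^3,\qquad(\eta^3n)^{1/2}\ge(\eta n)^{3/2}/T\ge T^{-2\beta/(2\beta+3)},$$

and Theorem 3(b) applies.

Otherwise, let $X=\{x\}$ and put

$$K(x,x)=\mu:=\min\{1,[8(1+\ln T)\eta n]^{-1}\},\qquad y=\mu^\beta.$$

This measure has regularity $\beta$. The algorithm becomes $f_{t+1}(x)=(1-\eta_t(\lambda+\mu))f_t(x)+\eta_t\mu y$. Since $\eta_s\le\eta T/s$, for $t\le T+1$ we obtain

$$0\le f_t(x)\le\mu y\min\Big\{\frac1\lambda,\sum_{s\le T}\eta_s\Big\}\le4\mu y(1+\ln T)\eta n\le\frac y2.$$

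Every iterate therefore has error at least $\mu^\beta/2$, which proves (b). □

Thus, for $0<\beta\le1$ and the error $\mathrm{Err}_T$, these schedules retain the exponent of independent sampling exactly when $\beta\ge1/2$. We do not prove a matching $L^2$ upper bound for the last iterate, and we do not know whether the logarithms are needed.

For independent samples, martingale arguments bound (1.2) by $C\eta\sqrt n$ plus the initial term, for the schedules in Theorems 1(a) and 2(a); see [6, 9, 15]. Upper and lower bounds for ergodic and Markov data appear in [2, 4]. They are expressed through mixing times, which pairwise independence does not control. Lower bounds for shuffled passes through a data set are given in [7], and matrix approximation with bounded independence is studied in [3]. We know of no earlier work that gives the exponents above.

Several of our tools have precedents. Lemma 1 adapts the dyadic proof of the Rademacher–Menshov inequality. Earlier iterates are used as comparison points in [8]. Correcting an almost independent law by mixing it with another law is an idea found in [1]. Finally, slowly turning projections nearly preserve length, a classical fact whose consequences for sequential regression are studied in [5]. Our construction realizes such projections within an exactly pairwise independent sample and aligns the noise with them.

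## 3 Upper Bounds

The noise $\xi(z_t)$ can be strongly correlated with $\mathcal R_t$ only if the path $\mathcal R_t$ oscillates. Our first lemma makes this quantitative. We then bound the oscillation in terms of the same correlations.

In Lemmas 1–4, $n$ is an arbitrary positive integer and $\ell=1+\ln n$. We omit the subscript of the $\mathcal H_K$ norm.

**Lemma 1.** *Let $\zeta_t,w_t$, $1\le t\le n$, be random vectors in a Hilbert space. Suppose that $\mathbb E\|\zeta_t\|^2\le1$ and $\mathbb E\langle\zeta_s,\zeta_t\rangle=0$ for $s\ne t$. Suppose also that, for some $g>0$,*

$$\mathbb E\max_t\|w_t\|^2\le g^2n,\qquad\sum_{t\le n-h}\mathbb E\|w_{t+h}-w_t\|^2\le g^2nh\quad(h\ge1).$$

*Then $\mathbb E\max_{k\le n}\big|\sum_{t\le k}\langle\zeta_t,w_t\rangle\big|\le Cng\ell$.*

*Proof.* Replace $w_t$ by zero after the random maximizing index $k$. Extend both sequences by zeros to length $2^J\in[n,2n)$. The increment hypothesis remains true with $2g^2nh$ on the right.

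Let $P_j$ average a sequence over dyadic blocks of length $2^j$. In the $\ell^2$ norm of sequences,

$$\mathbb E\|P_j\zeta\|^2\le n2^{-j},\qquad\mathbb E\|w-P_jw\|^2\le2^{-j}\sum_{h<2^j}2g^2nh\le g^2n2^j.$$

Moreover $\mathbb E\|w\|^2\le g^2n^2$, and

$$\langle\zeta,w\rangle=\langle P_J\zeta,w\rangle+\sum_{j=1}^J\langle P_{j-1}\zeta,w-P_jw\rangle.$$

By the Cauchy–Schwarz inequality, each term has expected absolute value at most $\sqrt2ng$. □

**Lemma 2.** *Let $a$ be a random variable with $|a|\le r$, and let $\psi$ be a nondecreasing function of $a$ with $|\psi|\le2$. Then*

$$\operatorname{Var}(\psi)\operatorname{Var}(a)\le32r\operatorname{Cov}(\psi,a).$$

*Proof.* Center both variables, so that now $|\psi|\le4$ and $|a|\le2r$. For two independent copies, monotonicity gives

$$\operatorname{Cov}(\psi,a)=\mathbb E(\psi_1-\psi_2)_+(a_1-a_2)_+.$$

The events $\{\psi>0\}$ and $\{a>0\}$ are nested. If the first is contained in the second, the integrand is at least $(\psi_1)_+(a_2)_-$. Otherwise it is at least $(a_1)_+(\psi_2)_-$. In both cases $\operatorname{Cov}(\psi,a)\ge\frac14\mathbb E|\psi|\,\mathbb E|a|$. Finally, $\operatorname{Var}(\psi)\le4\mathbb E|\psi|$ and $\operatorname{Var}(a)\le2r\mathbb E|a|$. □

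A *window* is an interval of times on which the steps vary by a factor of at most two. In the next two lemmas we renumber a window as $1,\dots,n$ and write $\eta$ for its last step. Thus $\eta=\eta_n\le\dots\le\eta_1\le2\eta$.

Fix $r>0$. Put $u_1=0$, and let $u_{t+1}$ be the projection of $u_t-\eta_tG_t$ onto the ball $\{\|u\|\le r\}$, where

$$a_t=u_t(x_t),\qquad\psi_t=\psi(z_t,a_t),\qquad\xi_t=\xi(z_t),\qquad G_t=\psi_tK_{x_t}+\xi_t+\lambda u_t.$$

Let $\mathbb A$ denote expectation over the sample and an independent uniform time $t\in\{1,\dots,n\}$.

**Lemma 3.** *Put $\Gamma_r=\eta\ell^2+(\eta\ell^2)^{2/3}r^{1/3}$ in the Lipschitz case, and $\Gamma_r=\eta\ell^2\sqrt{1+r}$ in the least square case. Then*

$$\mathbb E\max_{t\le n+1}\|u_t\|^2\le C\eta n\Gamma_r.$$

*In the least square case we also have $\mathbb A\|u_t\|_\rho^2\le C(1+r)\Gamma_r$.*

*Proof.* Let $\oplus$ and $\ominus$ denote cyclic addition and subtraction on $\{1,\dots,n\}$. Define the finite quantities

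$$b^2=\mathbb E\max_{t\le n+1}\|u_t\|^2,\qquad g^2=\eta^2+\frac{b^2}n+\max_{1\le h\le n}\frac{\mathbb A\|u_{t\oplus h}-u_t\|^2}h,\qquad\Gamma=g\ell.$$

We shall prove that $\Gamma\le C\Gamma_r$.

*Step 1: correlations.* Fix a lag $l\ge0$ and put $a_t'=u_{t\ominus l}(x_t)$. Lemma 1 applies to $w_t=u_{t\ominus l}$. It also applies, with $2rg$ in place of $g$, to $w_t=u_{t\ominus l}\otimes u_{t\ominus l}$ in the Hilbert–Schmidt norm. Centered functions of the $z_t$ are orthogonal by pairwise independence. In particular,

$$|\mathbb A\langle\xi_t,u_{t\ominus l}\rangle|\le C\Gamma.\tag{3.1}$$

Define the deterministic functions $\bar u(x)=\mathbb A[u_t(x)]$ and $m_2(x)=\mathbb A[u_t(x)^2]$. They are unchanged by a cyclic shift of the path. Apply Lemma 1 to the centered versions of $\varphi(z_t)K_{x_t}$ and $\varphi(z_t)K_{x_t}\otimes K_{x_t}$, and take the supremum over measurable $\varphi:Z\to[-1,1]$. This gives

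$$\mathbb A\big|\mathbb A[a_t'\mid z_t]-\bar u(x_t)\big|\le C\Gamma,\qquad\mathbb A\big|\mathbb A[(a_t')^2\mid z_t]-m_2(x_t)\big|\le Cr\Gamma.\tag{3.2}$$

Here we condition on the value of $z_t$ but not on the random time $t$. Taking $l=0$ shows that (3.2) holds for $a_t$ too.

*Step 2: energy.* For $\|v\|\le r$, the projection gives

$$\|u_{t+1}-v\|^2-\|u_t-v\|^2\le2\eta_t\langle G_t,v-u_t\rangle+\eta_t^2\|G_t\|^2.\tag{3.3}$$

Let $d_t=\psi_ta_t+\lambda\|u_t\|^2\ge0$. We claim that

$$\eta_t\|G_t\|^2\le\tfrac32d_t+C\eta(1+\|\xi_t\|^2).$$

Use the inequality $(p+q)^2\le\frac32p^2+3q^2$. In the Lipschitz case, combine it with $|\psi_t|\le2$ and $\lambda\eta_t\le1$. In the least square case, combine it with $\|a_tK_{x_t}+\lambda u_t\|^2\le(1+\lambda)d_t$.

Taking $v=0$ in (3.3) now yields

$$\|u_{t+1}\|^2-\|u_t\|^2+\tfrac12\eta_td_t\le-2\eta_t\langle\xi_t,u_t\rangle+C\eta^2(1+\|\xi_t\|^2).$$

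Sum this inequality and apply Lemma 1 with $\zeta_t=\eta_t\xi_t/(2\eta)$. Since $\eta\le\Gamma$, we obtain

$$b^2\le C\eta n\Gamma,\qquad\mathbb Ad_t\le C\Gamma,\qquad\mathbb A\big[\eta_t\|G_t\|^2\big]\le C\Gamma.\tag{3.4}$$

*Step 3: oscillation.* Let $v\in\{u_1,\dots,u_n,\bar u\}$ and put $\Phi_t(v)=\|u_t-v\|^2/\eta_t$. All the squared distances $\|u_t-v\|^2$ are at most $U=4\max_t\|u_t\|^2+2b^2$. By (3.3),

$$\Phi_{t\oplus1}(v)-\Phi_t(v)\le2\langle G_t,v-u_t\rangle+e_t,\tag{3.5}$$

where

$$e_t=\eta_t\|G_t\|^2+U(\eta_{t+1}^{-1}-\eta_t^{-1})\quad(t<n),\qquad e_n=\eta_n\|G_n\|^2+U\eta_1^{-1}.$$

The coefficients of $U$ sum to $1/\eta$. Hence $\mathbb Ae_t\le C\Gamma$ by (3.4).

Take $v=u_s$, sum (3.5) over $h$ cyclically consecutive times starting at $s$, and average over $s$. We get

$$\frac1{2\eta}\mathbb A\|u_{t\oplus h}-u_t\|^2\le2\sum_{l=0}^{h-1}\mathbb A\langle G_t,u_{t\ominus l}-u_t\rangle+Ch\Gamma.$$

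The regularization terms on the right are nonpositive, because $\mathbb A\langle u_t,u_{t\ominus l}\rangle\le\mathbb A\|u_t\|^2$. The noise terms are bounded by (3.1). Together with (3.4), this proves

$$\Gamma^2\le C\eta\ell^2\Big(\Gamma+\max_l\mathbb A[\psi_t(a_t'-a_t)]\Big).\tag{3.6}$$

Next take $v=\bar u$ and sum (3.5) over the whole cycle. Since $\mathbb A\langle u_t,u_t-\bar u\rangle\ge0$ and $\mathbb A\langle\xi_t,\bar u\rangle=0$, we find

$$\mathbb A\big[\psi_t(a_t-\bar u(x_t))\big]\le C\Gamma.\tag{3.7}$$

*Step 4: least squares.* Here $\mathbb Aa_t^2\le C\Gamma$ by (3.4). By (3.2), both $\mathbb A\|u_t\|_\rho^2=\int m_2\,d\rho_X$ and $\mathbb A(a_t')^2$ are at most $C(1+r)\Gamma$. Therefore

$$\mathbb A[a_t(a_t'-a_t)]\le C\Gamma\sqrt{1+r}.$$

Inserting this into (3.6) gives $\Gamma\le C\Gamma_r$.

*Step 5: Lipschitz losses.* In this step, variances and covariances are taken under $\mathbb A$, conditionally on $z_t$. From (3.2), (3.7) and $|\psi_t|\le2$ we obtain

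$$\mathbb A\operatorname{Cov}(\psi_t,a_t)\le C\Gamma,\qquad\mathbb A\big|\operatorname{Var}(a_t')-\operatorname{Var}(a_t)\big|\le Cr\Gamma.$$

Given $z_t$, the variable $\psi_t$ is a nondecreasing function of $a_t$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\operatorname{Cov}(\psi_t,a_t')^2\le32r\operatorname{Cov}(\psi_t,a_t)+4\big|\operatorname{Var}(a_t')-\operatorname{Var}(a_t)\big|.$$

Using $\operatorname{Cov}(\psi_t,a_t)\ge0$ and (3.2) once more, we conclude that

$$\mathbb A[\psi_t(a_t'-a_t)]\le\mathbb A\operatorname{Cov}(\psi_t,a_t')+C\Gamma\le C\big(\sqrt{r\Gamma}+\Gamma\big).$$

Now (3.6) reads $\Gamma^2\le C\eta\ell^2(\Gamma+\sqrt{r\Gamma})$, so again $\Gamma\le C\Gamma_r$. The lemma follows from (3.4) and Step 4. □

We next remove the projection.

**Lemma 4.** *Let $\mathcal R_t^0$ solve (2.1) on a window, with $\mathcal R_1^0=0$. Put $R^*=\max_{t\le n+1}\|\mathcal R_t^0\|$ and $s=\eta\sqrt n\,\ell$. In the Lipschitz case,*

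$$\mathbb ER^*\le C\eta n^{3/5}\ell^{4/5}.$$

*In the least square case,*

$$\mathbb ER^*\le C(s+s^{4/3}),\qquad\mathbb A\|\mathcal R_t^0\|_\rho\le C\ell^2\sqrt\eta\,(1+s).$$

*Proof.* If $R^*\le r$, then $u_t=\mathcal R_t^0$ for all $t$. If $R^*>r$, then $\|u_t\|=r$ for some $t$. Lemma 3 therefore gives

$$\mathbb P(R^*>r)\le\frac{C\eta n\Gamma_r}{r^2}=\begin{cases}C\big[(s/r)^2+(\eta n^{3/5}\ell^{4/5}/r)^{5/3}\big]&\text{(Lipschitz case)},\\ Cs^2\sqrt{1+r}/r^2&\text{(least square case)}.\end{cases}$$

Integrating the minimum of this bound and $1$ proves both estimates for $\mathbb ER^*$.

For the last assertion, put $r_j=2^js$. By Lemma 3 and the Cauchy–Schwarz inequality, the event $R^*\le r_0$ contributes at most $C\ell\sqrt\eta(1+s)^{3/4}$ to $\mathbb A\|\mathcal R_t^0\|_\rho$. The event $r_{j-1}<R^*\le r_j$ contributes at most

$$C\big[\mathbb P(R^*>r_{j-1})(1+r_j)\Gamma_{r_j}\big]^{1/2}\le C\ell\sqrt\eta\,\frac{s(1+r_j)}{r_j}\le C\ell\sqrt\eta\,(1+s).$$

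Choose $J\le C\ell$ with $r_J\ge\eta n^2$. The linear part of (2.1) is a contraction, so $R^*\le2\eta\sum_t\|\xi_t\|$. The remaining event $R^*>r_J$ thus contributes at most $\mathbb E(R^*)^2/r_J\le4\eta\le4\sqrt\eta$. □

*Proof of Theorems 1(a), 2(a) and 3(a).* We return to the notation (2.3). Let $D_t$ be the difference of two solutions of (2.1) driven by the same sample. In the least square case, $\|D_{t+1}\|\le(1-\lambda\eta_t)\|D_t\|$. In the Lipschitz case, monotonicity of $\psi$ gives

$$\|D_{t+1}\|^2\le(1-\lambda\eta_t)^2\|D_t\|^2+4\eta_t^2.$$

Compare $\mathcal R_t$ with the solution started from zero at the beginning of a window $I$. The expected error after $I$ is at most $\prod_{t\in I}(1-\lambda\eta_t)$ times the expected error before $I$, plus a constant multiple of the bound for $\mathbb ER^*$ in Lemma 4.

For constant steps, divide the times into windows of length $n$, the earliest possibly shorter. If $n=\lfloor T/2\rfloor$, there are at most three windows. Otherwise $\lambda\eta n\ge1/2$, and each full window contracts by $e^{-1/2}$. Summing proves Theorems 1(a) and 2(a) for constant steps.

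For $\eta_t=1/(\lambda t)$, use the windows $(t_{j+1},t_j]$ with $t_j=\lfloor2^{-j}T\rfloor$. The initial error disappears at the first step, and $\prod_{t_j<t\le T}(1-1/t)=t_j/T$. Hence

$$\mathbb E\|\mathcal R_{T+1}\|\le\frac{C(1+\ln T)^{4/5}}{\lambda T}\sum_jt_j^{3/5}\le C\eta n^{3/5}(1+\ln n)^{4/5}.$$

For Theorem 3(a), apply Lemma 4 to the single window $\{1,\dots,T\}$. For $t>T/2$ we have $\|\mathcal R_t-\mathcal R_t^0\|_\rho\le e^{-\lambda\eta T/4}\|f_\lambda\|$, and the result follows. □

## 4 Lower Bounds

We first construct a sequence that is almost pairwise independent. The following lemma makes the independence exact, at the cost of a constant factor in probability.

**Lemma 5.** *Let $\mathbf G$ be a law on $\Omega^k$ with uniform marginals, where $\Omega$ is finite. Let $1+D_{st}$ be the density of the coordinates $s\ne t$ with respect to the uniform law on $\Omega^2$. Suppose that, for some $H>0$,*

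$$|D_{st}|\le H,\qquad\sum_{t\ne s}\frac1{|\Omega|}\sum_{\omega'}|D_{st}(\omega,\omega')|\le H\quad\text{for all }s,\omega.$$

*Then there is a pairwise independent law $\mathbf P$ with uniform marginals such that $\mathbf P\ge\mathbf G/(1+32H)$.*

*Proof.* Draw independent uniform elements $\omega_t^+,\omega_t^-$ for every $t$, and put

$$M_{st}=\frac14\sum_{a,b=\pm1}ab\,D_{st}(\omega_s^a,\omega_t^b).$$

Given these elements, mark each pair $\{s,t\}$ independently with probability $|M_{st}|/(4H)$.

Let $\mathcal F_{st}$ be generated by $\omega_s^\pm$ and $\omega_t^\pm$. Given $\mathcal F_{st}$, the expected number of other marked pairs meeting $\{s,t\}$ is at most $1/2$. The conditional probability $p_{st}$ that there are none is therefore at least $1/2$. This event is conditionally independent of the mark of $\{s,t\}$.

If $\{s,t\}$ is marked and meets no other marked pair, keep it with probability $1/(2p_{st})$. The kept pairs are disjoint. Given $\mathcal F_{st}$, the pair $\{s,t\}$ is kept with probability $|M_{st}|/(8H)$.

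Choose signs $a_t$ uniformly, subject to $a_sa_t=-\operatorname{sgn}M_{st}$ on the kept pairs. Then

$$\mathbb P(a_s=a,\ a_t=b\mid\mathcal F_{st})=\frac14\Big(1-\frac{abM_{st}}{8H}\Big).$$

Since $D_{st}$ has mean zero in each variable,

$$\mathbb E[abM_{st}\mid\omega_s^a,\omega_t^b]=\tfrac14D_{st}(\omega_s^a,\omega_t^b).$$

The law $\mathbf G'$ of $(\omega_t^{a_t})_t$ thus has pair densities $1-D_{st}/(32H)$. Take $\mathbf P=(\mathbf G+32H\mathbf G')/(1+32H)$. □

We now describe $\mathbf G$. Let $N\ge3$ and $\Omega=\mathbb Z_N\times\mathbb Z_N\times\{\pm1\}$. An element $(i,j,\varepsilon)$ is a signed edge between two rings of $N$ vertices. Time is divided into $m$ *rounds* of $N$ steps. Each round presents a perfect matching, and the matching turns slowly from one round to the next.

Draw independent *speeds* $\nu_1,\nu_2,\dots$ uniformly from $[1,3]$. For $p\ge0$ put

$$\tau_p=\sum_{p'=1}^p\nu_{\lceil p'/N\rceil},\qquad\sigma_p=\lfloor\tau_p\rfloor,\qquad\phi_p=\frac{\pi\sigma_p}N,\qquad\alpha_i=\frac{2\pi i}N.$$

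Note that $\sigma_p-\sigma_{p-1}\in\{1,2,3\}$.

Fix $q\in[0,1]$ and numbers $h_t(0),h_t(1)\in[0,1]$ such that

$$(1-q)h_t(0)+qh_t(1)\le N^{-1/2}.\tag{4.1}$$

Given the speeds, generate the rounds independently. Round $p$ is generated as follows.

1. Draw $\chi_p\in\{0,1\}$ with mean $q$. If $\chi_p=0$, put $k_p=\sigma_p\bmod N$. If $\chi_p=1$, draw $k_p$ uniformly from $\mathbb Z_N$.
2. Let $i_t$ run through $\mathbb Z_N$ in uniformly random order, and put $j_t=i_t+k_p$.
3. Draw the signs $\varepsilon_t$ independently, with means $h_t(\chi_p)\cos(\alpha_{i_t}+\phi_p)$.

Finally, relabel the two rings by two independent uniform permutations, the same in all rounds. Let $\mathbf G$ be the resulting law.

**Lemma 6.** *The law $\mathbf G$ satisfies the hypotheses of Lemma 5 with an absolute constant $H$.*

*Proof.* The marginals are uniform, by the relabeling and the identity $\sum_i\cos(\alpha_i+\phi)=0$.

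Fix $s<t$, lying in rounds $p\le p'$. Partition $\Omega^2$ into sixteen cells according to $\varepsilon_s$, $\varepsilon_t$ and the events $E_1=\{i_s=i_t\}$ and $E_2=\{j_s=j_t\}$. Because of the relabeling, the pair density is constant on each cell. Cell probabilities may be computed before relabeling.

The index $i_s$ is uniform and independent of $i_t-i_s$, the speeds, and all the $k$'s and $\chi$'s taken together. Hence $\varepsilon_s$ has mean zero on every event determined by $E_1,E_2$. The same holds for $\varepsilon_t$. We distinguish three cases.

*Case $p=p'$.* Neither $E_1$ nor $E_2$ occurs. Since the cosines sum to zero, $|\mathbb E\varepsilon_s\varepsilon_t|\le1/(N-1)$. Thus the density is bounded, and each cell probability is within $C/N$ of its uniform value.

*Case $0<p'-p<2N$.* We first show that $\mathbb P(k_p=k_{p'})\le12/N$. It suffices to bound the probability that $\sigma_p\equiv\sigma_{p'}$ modulo $N$. This is impossible if $p'-p<N/3$. Otherwise, some speed occurs at least $N/6$ times in $\tau_{p'}-\tau_p$. Given the other speeds, this difference is uniform on an interval of length between $N/3$ and $2N$. It lies within distance $1$ of $N\mathbb Z$ with probability at most $12/N$.

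Given the speeds, the $k$'s and the $\chi$'s, the indices $i_s,i_t$ are independent and uniform. Hence

$$\mathbb P(E_1)=\mathbb P(E_2)=\frac1N,\qquad\mathbb P(E_1\cap E_2)\le\frac{12}{N^2},\qquad\mathbb E\varepsilon_s\varepsilon_t=0.$$

For $E\in\{E_1,E_2,E_1\cap E_2\}$, condition (4.1) gives

$$|\mathbb E[\varepsilon_s\varepsilon_t\mathbf 1_E]|\le N^{-1}\,\mathbb Eh_s(\chi_p)\,\mathbb Eh_t(\chi_{p'})\le N^{-2}.$$

Each cell probability is therefore within $C/N^2$ of its uniform value. That value is at least $1/(4N^2)$, so the density is again bounded.

*Case $p'-p\ge2N$.* Some speed occurs $N$ times in $\tau_{p'}$ and does not occur in $\tau_p$. Thus $\sigma_{p'}$ is uniform modulo $2N$ and independent of round $p$. Adding $N$ to $\sigma_{p'}$ preserves the matching and reverses the means of the signs. It follows that the signed edge at time $t$ is uniform and independent of the one at time $s$. So $D_{st}=0$.

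By symmetry, the average of $|D_{st}(\omega,\cdot)|$ depends at most on the sign in $\omega$. It is therefore at most twice the average of $|D_{st}|$ over $\Omega^2$. Each sum in Lemma 5 is consequently at most $C(N\cdot N^{-1}+4N^2\cdot N^{-2})$. □

Lemmas 5 and 6 provide pairwise independent uniform signed edges, together with an event $\mathcal G$ of probability at least $c$ on which their conditional law is $\mathbf G$.

We use the linear kernel on $\mathbb R^{2N}$, with orthonormal basis $e_i,e_j'$ ($i,j\in\mathbb Z_N$) and inputs

$$x_{ij}^\pm=(e_i\pm e_j')/\sqrt2.$$

The algorithm commutes with permutations of the coordinates. On $\mathcal G$ we may thus work with the labels before relabeling.

Let $Q_k=\sum_ix^-_{i,i+k}\otimes x^-_{i,i+k}$, which is an orthogonal projection. Define

$$v(\phi)=N^{-1/2}\sum_i\big[\cos(\alpha_i+\phi)e_i+\cos(\alpha_i-\phi)e_i'\big],$$

and put $v_p=v(\phi_p)$ and $v_p^\perp=v(\phi_p+\pi/2)$.

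**Lemma 7.** *The vectors $v(\phi)$ form the unit circle of a plane $\mathcal P$, parametrized by angle. With $k=\sigma_p$,*

$$v_p=\sqrt{\frac2N}\sum_i\cos(\alpha_i+\phi_p)\,x^+_{i,i+k},\qquad v_p^\perp=-\sqrt{\frac2N}\sum_i\sin(\alpha_i+\phi_p)\,x^-_{i,i+k}.\tag{4.2}$$

*In particular, $Q_kv_p=0$ and $Q_kv_p^\perp=v_p^\perp$. Every $Q_k$ preserves $\mathcal P$ and $\mathcal P^\perp$, and $N^{-1}\sum_kQ_k=\frac12I$ on $\mathcal P$.*

*Proof.* The vectors $v(0),v(\pi/2)$ are orthonormal, and $v(\phi)=\cos\phi\,v(0)+\sin\phi\,v(\pi/2)$. For $\phi=\pi k/N$ we have $\alpha_{i+k}-\phi\equiv\alpha_i+\phi$ modulo $2\pi$. This gives (4.2). It also shows, for every $k$, that $Q_k$ acts on $\mathcal P$ as the projection onto $v(\pi k/N+\pi/2)$. These $N$ projections average to $\frac12I$. Since $Q_k$ is symmetric, it preserves $\mathcal P^\perp$ as well. □

We shall place the rounds in a window of length $mN\le n$ inside $(T/2,T]$, with $n\ge4$. On this window $\eta\le\eta_t\le2\eta$ and $\lambda\eta_t\le2/n$. Let $\Pi_t$ be the product of the factors $1-\lambda\eta_s$ over the times $s<t$ in the window. Then $1/16\le\Pi_t\le1$, and

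$$\frac{f_{t+1}}{\Pi_{t+1}}=\frac{f_t}{\Pi_t}-\gamma_tV'(y_t,f_t(x_t))\,x_t,\qquad\gamma_t:=\frac{\eta_t}{\Pi_{t+1}}\in[\eta,32\eta].\tag{4.3}$$

Write $S_p$ for the value of $f_t/\Pi_t$ after $p$ rounds. The updates within one round involve disjoint pairs of coordinates.

*Proof of Theorem 1(b).* Put $M=4/\lambda$. By induction $\|f_t\|\le1/\lambda$. Hence $V_\epsilon'(\varepsilon M,f_t(x))=-\varepsilon$ for $\varepsilon=\pm1$. In both examples below the function $\mathcal E$ is even, so $f_\lambda=0$. Let

$$\Lambda^2=\sum_{t\le T}\eta_t^2\prod_{t<s\le T}(1-\lambda\eta_s)^2.$$

With a single unit input and independent fair labels $\pm M$, Khintchine's inequality gives $\mathbb E\|f_{T+1}\|\ge c\Lambda$. We may therefore assume that $\Lambda\le c_1\eta n^{3/5}$, where $c_1$ is a small absolute constant. Since $\Lambda\ge\eta$, this also makes $n$ large.

Take

$$N=\lceil n^{2/5}\rceil,\qquad m=\lfloor n/N\rfloor\le N^{3/2},\qquad q=0,\qquad h_t(0)=h_t(1)=\frac\eta{10\gamma_t\sqrt N}.$$

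Using independent fair coins, convert each signed edge $(i,j,\varepsilon)$ into either $(x^-_{ij},0)$ or $(x^+_{ij},\varepsilon M)$. This defines $\rho$ and the last $mN$ samples. Draw the earlier samples independently from $\rho$, and independently of the last $mN$. The whole sample is pairwise independent.

During the independent phase, convexity gives

$$\mathbb E[V_\epsilon'(y_t,f_t(x_t))f_t(x_t)]\ge\mathbb E\,\mathcal E(f_t)-\mathcal E(0)\ge0.$$

Thus $\mathbb E\|f_{t+1}\|^2\le(1-\lambda\eta_t)^2\mathbb E\|f_t\|^2+\eta_t^2$ there, and $\mathbb E\|S_0\|^2\le256\Lambda^2$.

Now condition on $\mathcal G$, the speeds and the relabeling. Put $F=\eta/(20\sqrt2)$, and define a reference path by

$$W_0=0,\qquad W_p=(I-Q_{k_p})W_{p-1}+Fv_p.$$

By Lemma 7, $W_p=A_pv_p$ with $A_p=A_{p-1}\cos(\phi_p-\phi_{p-1})+F$. Consequently,

$$0\le A_p\le mF,\qquad A_m\ge mF\cos^m(3\pi/N)\ge c\eta n^{3/5}.\tag{4.4}$$

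We show that $S_p$ stays close to $W_p$. Fix a round $p$, and put

$$\tilde x_i=x^-_{i,i+k_p},\qquad s_i=\langle S_{p-1},\tilde x_i\rangle,\qquad w_i=\langle W_{p-1},\tilde x_i\rangle.$$

By (4.2) and (4.4),

$$|w_i|\le mF\cdot\frac{3\pi}N\sqrt{\frac2N}<\frac\eta2.$$

Condition further on the past and on the order of the round. Let $t(i)$ be the time at which $i$ appears. By (4.2), the samples with labels $\pm M$ contribute exactly $Fv_p$ to the mean of $S_p-S_{p-1}$. The difference $\Delta_p=S_p-W_p$ therefore satisfies

$$\mathbb E\langle\Delta_{p-1},\Delta_p-\Delta_{p-1}\rangle=-\sum_i(s_i-w_i)\Big(\frac{\gamma_{t(i)}}2V_\epsilon'(0,\Pi_{t(i)}s_i)-w_i\Big).$$

If $|s_i|>32\eta$, the derivative equals $\operatorname{sgn}s_i$, and the product in the sum is nonnegative. Otherwise its absolute value is at most $C\eta^2$. We also have $\|\Delta_p-\Delta_{p-1}\|^2\le CN\eta^2$. Summing over the rounds gives

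$$\mathbb E\big[\|\Delta_m\|^2\mid\mathcal G\big]\le256\Lambda^2+Cn\eta^2.$$

For small enough $c_1$, comparison with (4.4) yields $\mathbb E[\|S_m\|\mid\mathcal G]\ge c\eta n^{3/5}$. Since $\|f_{T+1}\|\ge\|S_m\|/16$ and $\mathbb P(\mathcal G)\ge c$, the proof is complete. □

For least squares, the samples that supply the noise also damp the error. We therefore bias the labels only in the rare rounds with $\chi_p=1$.

*Proof of Theorems 2(b) and 3(b).* Suppose first that $\eta^2n\ge60^3$. Take

$$N=\lceil(n/\eta)^{1/3}\rceil,\qquad m=\lfloor n/N\rfloor,\qquad q=(\eta N)^{-2},\qquad h=\min\{1,\eta^2N^{3/2}\},$$

and put $h_t(0)=0$ and $h_t(1)=h$. Then (4.1) holds, $\eta N\ge60$, and $\eta N^2/16\le m\le\eta N^2$. Convert $(i,j,\varepsilon)$ into the sample $(x^-_{ij},\varepsilon)$. The resulting measure has $f_\rho=f_\lambda=0$.

Going backward from $T$, fill $(T/2,T]$ with as many independent windows of length $mN$ as will fit. They cover at least half of these times. Use independent samples at all other times, and multiply the labels in each window by one independent fair sign. The whole sample is pairwise independent. Since $f_t$ is linear in the labels, the iterate entering any window has mean zero. It is also independent of that window.

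Fix a window. Condition on its event $\mathcal G$, on its sign being $+1$, and on its speeds and relabeling. Write the projection of the conditional mean of $S_p$ onto $\mathcal P$ as

$$A_pv_p+B_pv_p^\perp,\qquad A_0=B_0=0.$$

Let $\bar\eta_p$ and $\bar\gamma_p$ be the averages of $\eta_t/(1-\lambda\eta_t)$ and $\gamma_t$ over round $p$. Then $\eta\le\bar\eta_p\le\min\{1,4\eta\}$.

By (4.3), round $p$ applies to $S_{p-1}$ a random affine map that is independent of $S_{p-1}$. Its mean is

$$S\mapsto S-\bar\eta_p\Big((1-q)Q_{\sigma_p}+\frac qN\sum_kQ_k\Big)S+\frac{qh\bar\gamma_p}{\sqrt2}\sum_i\cos(\alpha_i+\phi_p)e_i.$$

Let $A',B'$ be the coordinates of $A_{p-1}v_{p-1}+B_{p-1}v_{p-1}^\perp$ in the basis $v_p,v_p^\perp$. Put $\mu_p=1-q\bar\eta_p/2$. Lemma 7 gives

$$A_p=\mu_pA'+qh\bar\gamma_p\sqrt{N/8},\qquad B_p=\big(\mu_p-(1-q)\bar\eta_p\big)B'.\tag{4.5}$$

The coefficient of $B'$ lies between $0$ and $\mu_p(1-\eta/2)$.

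Put $\delta=12\pi/(\eta N)$, so that $\delta^2\le1/2$. We claim that $|B_p|\le\delta A_p$ for all $p$. Assume this for $p-1$. The basis turns by at most $3\pi/N=\eta\delta/4$, so

$$A'\ge(1-\eta\delta^2/2)A_{p-1},\qquad|B'|\le\delta(1+\eta/4)A_{p-1}.$$

It follows that

$$|B_p|\le\delta\mu_p(1-\eta/4)A_{p-1}\le\delta\mu_pA'\le\delta A_p,$$

which proves the claim.

Since $2q\eta+\eta\delta^2/2\le720/(\eta N^2)\le1/5$, equation (4.5) now gives

$$A_p\ge\Big(1-\frac{720}{\eta N^2}\Big)A_{p-1}+qh\eta\sqrt{N/8}.$$

As $m\le\eta N^2$, we conclude that

$$A_p\ge c\,p\,qh\eta\sqrt N\ge c\,h\sqrt N\qquad(m/4\le p\le m).$$

Part of a round has a mean map of the same form, with smaller nonnegative $\bar\eta_p$ and $\bar\gamma_p$. Hence the projection of the conditional mean of $f_t$ onto $\mathcal P$ has norm at least $ch\sqrt N$ throughout the second half of the window and at its end.

The covariance operator of the inputs is $N^{-2}\sum_kQ_k$. It preserves $\mathcal P$ and equals $I/(2N)$ there. The event on which we conditioned has probability at least $c$. By Jensen's inequality, at all the times just considered,

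$$\mathbb E\|f_t\|_K\ge ch\sqrt N,\qquad\mathbb E\|f_t\|_\rho\ge ch.$$

These times include $T+1$ and a fixed proportion of $(T/2,T]$. Since $h\ge\min\{1,(\eta^3n)^{1/2}\}$, Theorem 3(b) follows. If $\eta^3n\le1$, then $h\sqrt N\ge(\eta^2n)^{2/3}$. This proves Theorem 2(b) when $\eta^2n\ge60^3$.

If $\eta^2n<60^3$, it suffices to obtain the bound $c\eta\sqrt n$. Take independent samples, with inputs uniform on $n^2$ orthonormal vectors and independent fair labels $\pm1$. Then $f_\lambda=0$. With probability at least $1/2$, the last $n$ inputs are distinct. Given such values of the last $n$ samples, the mean of $f_{T+1}$ is

$$\sum_{T-n<t\le T}\eta_t\prod_{t<s\le T}(1-\lambda\eta_s)\,y_tx_t.$$

Its norm is at least $\eta\sqrt n/16$ if $n\ge4$, and at least $\eta$ in any case. Jensen's inequality completes the proof. □
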